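# Tight Communication Complexity of Decentralized Methods for Nonsmooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds a network needs to find a $(\delta,\epsilon)$-stationary point of an average of Lipschitz functions. If the local Lipschitz constants average at most $L$ and the initial gap is at most $\Delta$, the answer is $\Theta(D\Delta L^2\delta^{-1}\epsilon^{-3})$ on every connected graph of diameter $D$. This holds in high dimension, unless $\delta$ is exponentially small in $\epsilon^{-2}$. The lower bound applies to randomized methods with noiseless oracles, unrestricted messages and any prescribed number of local queries per round, on semialgebraic coercive instances. It shows that the best known gossip complexity $\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$, where $\gamma$ is the spectral gap, is optimal up to logarithms. We also separate decentralized subgradient descent from its gradient-tracking variant. On weakly convex problems, tracking removes the network from the leading term, whereas the plain method with a constant step-size loses a factor $\gamma^{-1}$. By the lower bound, no method removes the network from the leading term on general Lipschitz problems.

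## 1 Introduction

Consider $d\ge2$ agents at the nodes of a connected undirected graph $\mathtt G$ of diameter $D$, who jointly solve

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1d\sum_{i=1}^d f_i(x).\tag{DOP}$$

Only agent $i$ has access to $f_i$. The local functions are Lipschitz but need not be convex, smooth or Clarke regular, as is typical in the training of ReLU networks.

The standard finite-time target is Goldstein stationarity [2, 3]. With $\partial f$ the Clarke subdifferential, let

$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad \|\partial_\delta f(x)\|:=\operatorname{dist}(0,\partial_\delta f(x)).$$

The point $x$ is *$(\delta,\epsilon)$-stationary* if $\|\partial_\delta f(x)\|\le\epsilon$. If $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$, a single machine finds such a point with $O(N)$ gradients [7], where

$$N:=\frac{\Delta L^2}{\delta\epsilon^3}.$$

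### 1.1 Existing works on decentralized nonsmooth optimization

Zhang, Xiao and Liu [1] prove asymptotic convergence for a family of decentralized methods on definable coercive problems without Clarke regularity. The family contains decentralized stochastic subgradient descent (DSGD) and its gradient-tracking variant (DSGD-T). They leave open the question of explicit rates, and in particular whether rates can tell DSGD-T from DSGD.

Finite-time guarantees exist for methods built on the online-to-nonconvex conversion of [7]. Successive improvements [4, 5] led to the bound of Wan, Xue, Bai, Wei and Song [6], which is $\widetilde O(\gamma^{-1/2}N)$ rounds. In these methods, every step of the single-machine algorithm costs a full passage of information through the network.

Other problem classes avoid this cost. For smooth stochastic problems, the number of samples grows as $\epsilon^{-4}$, but the network enters only through a term of order $\gamma^{-1/2}\epsilon^{-2}$, up to logarithms [8]. For nonsmooth convex problems, the number of subgradients grows as $\epsilon^{-2}$, but $O(\gamma^{-1/2}\epsilon^{-1})$ rounds suffice [9]. One might therefore expect that large batches, local steps or tracking would also save communication on (DOP). We prove that they do not.

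| Result | Local functions | Communication rounds |
|---|---|---|
| Chen et al. [5] | Lipschitz | $\widetilde O(\gamma^{-1/2}\delta^{-1}(\epsilon^{-3}+n\epsilon^{-1}))$ |
| Wan et al. [6] | Lipschitz | $\widetilde O(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ |
| Lower bounds of [8, 10] | $(\epsilon/\delta)$-smooth | $\Omega(\gamma^{-1/2}\delta^{-1}\epsilon^{-1})$ |
| **Corollary 3.3, all methods** | Lipschitz | $\Omega(\gamma^{-1/2}\delta^{-1}\epsilon^{-3})$ |
| **Theorem 4.1, DSGD-T** | $\frac{\epsilon}{2\delta}$-weakly convex | $O(\delta^{-1}\epsilon^{-3}+\gamma^{-2}\delta^{-1}\epsilon^{-2})$ |
| **Theorem 4.2, DSGD** | convex | $\Omega(\gamma^{-1}\delta^{-1}\epsilon^{-3})$ |

*Table 1. Rounds needed for $(\delta,\epsilon)$-stationarity, with $L$ and $\Delta$ suppressed.*

### 1.2 Existing works on lower bounds

Cutkosky, Mehta and Orabona [7] show that $\Omega(N)$ *stochastic* gradients are necessary. Their instance is smooth, and its difficulty comes from noise that an agent can average out without communicating. It therefore does not give $\Omega(N)$ rounds.

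Lower bounds for a single machine with a noiseless oracle are studied in [3, 11]. Our construction also gives $\Omega(N)$ there, but we claim no priority for that sequential special case. A communication bound requires more, since the instance must stay hard when agents compute at length between rounds.

We use three established devices: chain functions hidden by a random rotation [12, 13], the assignment of odd and even links to distant agents [9, 14], and the play operator from the theory of hysteresis [15]. The usual odd–even splitting applies to sums of terms that each couple two consecutive coordinates. For Lipschitz convex problems it gives chains of length $L/\epsilon$ [9]. We need to split chains that spend $L^2/\epsilon^2$ coordinates on each unit of progress.

### 1.3 A general model for decentralized methods

A *local oracle* is a map $\mathcal O(g,x)$ that takes the same value on any two functions $g$ that agree near $x$. It may return the value, the whole Clarke subdifferential and all existing derivatives.

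A *$(K,Q)$-method* runs in phases $t=0,\dots,K$.

1. Before each phase $t\ge1$ there is one communication round, in which every agent receives the entire memory of its neighbors.
2. During a phase, agent $i$ makes up to $Q$ adaptive queries $\mathcal O(f_i,x)$ at arbitrary points of $\mathbb R^n$.
3. After phase $K$, an output is computed from the memories of all agents.

The agents know the graph and all parameters, and they share a random seed. All maps involved are assumed measurable. There is no linear-span restriction. The model contains the methods of [4, 5, 6], and those of [1] when run with a local oracle.

### 1.4 Contributions

Our main result is that $\Omega(DN)$ rounds are necessary on every graph, which matches a simple upper bound. The budget $Q$ affects only the dimension of the hard instance, and only through $\log Q$. The proof has two new ingredients.

- We construct a Lipschitz chain of length $\Theta(N)$ that has no Goldstein stationary point before its last block (Proposition 3.6).
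- We show that *every* robust Lipschitz chain can be split between two parties who must alternate, at a constant cost in the Lipschitz modulus (Lemma 3.7). The two halves are nonconvex, and their gradients cancel on coordinates that must stay hidden.

We then answer the comparison question of [1] for weakly convex problems: DSGD-T has a network-independent leading term, and constant-step DSGD does not. Finally, we show that the lower bound is caused by cancellation between agents. An analogous bound holds even if $f$ is convex, and the cost falls by a factor $L/\epsilon$ if the spurious stationary points created by the sum rule are accepted.

### 1.5 Organization

Section 2 collects notation and cited results. Section 3 proves the lower bound. Section 4 treats DSGD-T, DSGD and the role of cancellation. Section 5 states what remains open.

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean. Positive parts, inequalities and the addition of scalars act on vectors coordinatewise. For $x\in\mathbb R^T$, the vector $\pi_kx$ keeps the first $k$ coordinates and sets the others to zero, and $x_{>k}:=x-\pi_kx$. The set $\mathcal N_i$ consists of agent $i$ and its neighbors.

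For $n\times d$ matrices with columns $x_i$ and $y_i$, we use $\langle X,Y\rangle:=\frac1d\sum_i\langle x_i,y_i\rangle$ and the induced norm. The mean of the columns of $X$ is $\bar x$.

### 2.2 Mixing matrix

A mixing matrix $W$ is symmetric, doubly stochastic and supported on the edges of $\mathtt G$ and the diagonal. As in [6], we take it to be positive semidefinite. Its spectral gap is $\gamma:=1-\|W_\perp\|_2>0$, where $W_\perp:=W-\frac1d\mathbf 1\mathbf 1^\top$.

### 2.3 Nonsmooth analysis

For a Lipschitz function $g$, the set $\partial g(x)$ is the convex hull of the limits of gradients taken outside any given null set [20]. This gives the following test.

**Lemma 2.1.** *If $\langle\nabla g(x'),v\rangle\le-c<0$ for almost every $x'$ in a ball around $x$ of radius greater than $\delta$, then $\|\partial_\delta g(x)\|\ge c/\|v\|$.*

A function $g$ is *$\rho$-weakly convex* if $g+\frac\rho2\|\cdot\|^2$ is convex. This is a quantitative form of Clarke regularity, and it implies

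$$\langle v-v',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for } v\in\partial g(x),\ v'\in\partial g(x').\tag{2.1}$$

The Moreau envelope $g_\rho(x):=\min_y\{g(y)+\rho\|y-x\|^2\}$ then has a unique minimizer $\hat x$, and $\nabla g_\rho(x)=2\rho(x-\hat x)\in\partial g(\hat x)$; see [17].

### 2.4 Single-agent methods

In both lemmas, $g$ is $L$-Lipschitz, $g(x_0)-\inf g\le\Delta$, $\epsilon\le L$ and $\delta\epsilon\le\Delta$.

**Lemma 2.2** ([7], with the small random perturbation of queries described there). *A randomized method evaluates $\nabla g$ at $O(N)$ points, each of which has a density, and returns $x$ with $\mathbb E\|\partial_\delta g(x)\|\le\epsilon$.*

**Lemma 2.3** ([16]). *A randomized method returns, with probability at least $1-\zeta$, a $(\delta,\epsilon)$-stationary point $x$ with $g(x)\le g(x_0)$. Its number of value and gradient queries is polynomial in $L/\epsilon$, $\Delta/(\delta\epsilon)$ and $\log(1/\zeta)$.*

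## 3 A Lower Bound for All Decentralized Methods

### 3.1 Basic assumptions and main results

**Assumption 3.1.** The integers

$$m:=\Big\lfloor\Big(\frac{L}{10^4\epsilon}\Big)^2\Big\rfloor,\qquad J:=\Big\lfloor\frac{\Delta}{10^3\delta\epsilon}\Big\rfloor$$

satisfy $m\ge1$ and $1\le J\le2^m$.

The conditions $m,J\ge1$ say, up to constants, that the starting point is not automatically stationary. The condition $J\le2^m$ excludes only radii $\delta$ that are exponentially small in $L^2/\epsilon^2$. We have not optimized numerical constants.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $\mathtt A_0,\mathtt A_1$ be disjoint nonempty sets of agents at graph distance $\ell$. Let $Q\ge1$ and $n\ge CN^6\log(dQN)$, where $C$ is a universal constant. There is a distribution on tuples $(f_1,\dots,f_d)$ of semialgebraic functions on $\mathbb R^n$ with the following properties.*

1. *The average $f$ is coercive, and $f(0)-\inf f\le\Delta$.*
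2. *For $s\in\{0,1\}$ and $i\in\mathtt A_s$, the function $f_i$ is $\frac{dL}{4|\mathtt A_s|}$-Lipschitz. All other $f_i$ vanish.*
3. *For every $(K,Q)$-method with $K\le10^{-12}\ell N$, the output $x$ satisfies $\|\partial_\delta f(x)\|\ge2\epsilon$ with probability at least $9/10$.*

The *round complexity* of a class of instances is the least $K$ for which some $(K,Q)$-method, with access to values and gradients, finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance of the class.

**Corollary 3.3.** *Let the parameters and $n$ be as in Theorem 3.2, and consider instances with $f(0)-\inf f\le\Delta$.*

1. *On every connected graph, the class in which the Lipschitz constants of the $f_i$ average at most $L$ has round complexity $\Theta(DN)$.*
2. *Consider a ring with $d$ divisible by $4$, self-weights $1/2$ and edge weights $1/4$. The class in which every $f_i$ is $L$-Lipschitz has round complexity $\Theta(dN)=\Theta(\gamma^{-1/2}N)$.*

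*Proof.* For the lower bound in (1), take two single agents at distance $D$. For (2), take two opposite arcs of $d/4$ agents, and note that $\gamma=\sin^2(\pi/d)$.

For the upper bounds, one agent runs the method of Lemma 2.2 on $f$ with accuracy $\epsilon/3$. Almost surely, every $f_i$ is differentiable at every query. So $\nabla f$ is obtained in $2D$ rounds by broadcasting the query and collecting the local gradients. Markov's inequality gives the success probability. ∎

The rest of this section proves Theorem 3.2.

**Definition 3.4.** A function $H:\mathbb R^T\to\mathbb R$ is a *$\tau$-chain* if, for $0\le k<T$,

$$\|x_{>k}\|_\infty\le\tau\quad\Longrightarrow\quad H(x)=H(\pi_{k+1}x).$$

### 3.2 A long chain without stationary points

We want to spend $m$ coordinates on each unit of decrease. The mean of a block of $m$ coordinates is stable over a ball of radius of order $\sqrt m$, as Lemma 2.1 requires, but its gradient reveals the whole block at once. We first build an approximation of the mean that reveals one coordinate at a time.

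Set $\tau:=1/(16m)$. For $u\in\mathbb R^{2m}$, define

$$z_1:=u_1,\qquad z_l:=\operatorname{median}\{u_l-2\tau l,\ z_{l-1},\ u_l+2\tau l\},\qquad \phi(u):=\frac1m\sum_{l=m+1}^{2m}z_l.$$

This recursion is a play operator with increasing widths.

**Lemma 3.5.**

1. *The function $\phi$ is piecewise affine. Almost everywhere, $\nabla\phi(u)$ is nonnegative with sum $1$, and $|\langle\nabla\phi(u),u\rangle-\phi(u)|\le1/4$. In particular, $\phi$ is $1$-Lipschitz.*
2. *We have $|\phi(u)-\frac1m\sum_{l>m}u_l|\le1/4$.*
3. *If $1\le q\le2m$ and $|u_l|\le\tau$ for all $l\ge q$, then $\phi(u)=\phi(\pi_qu)$.*

*Proof.* Each $z_l$ is continuous, and on each of finitely many polyhedra it equals one coordinate of $u$ plus a constant of size at most $4\tau m=1/4$. This proves (1). Item (2) follows from $|z_l-u_l|\le2\tau l\le1/4$.

For (3), every $l>q$ satisfies $|z_q-u_l|\le2\tau q+2\tau\le2\tau l$. By induction, $z_l=z_q$ for all $l>q$. The same holds for $\pi_qu$, with the same $z_1,\dots,z_q$. ∎

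Let $T:=(J+1)m$, and divide $\{1,\dots,T\}$ into consecutive blocks $B_0,\dots,B_J$ of size $m$. For $x\in\mathbb R^T$ and $1\le j\le J$, put

$$y_j(x):=\phi(x_{B_{j-1}\cup B_j}),\qquad r_j(x):=\frac{\|(x_{>(j+1)m}-1)_+\|}{\sqrt m},\qquad p(x):=\frac{\|(-1-x)_+\|}{\sqrt m}.$$

Thus $y_j$ approximates the mean of $B_j$, and $r_j$ measures the large coordinates after $B_j$. We have $r_1\ge\dots\ge r_J=0$. With $\psi(t):=\int_0^t\min\{s,\sqrt m\}\,ds$, define

$$h_j:=-j-y_j-\psi(r_j)\quad(1\le j\le J),\qquad h_{J+1}:=-(J+1),$$

$$H:=p+\max_{1\le j\le J+1}h_j.\tag{3.1}$$

Without the terms $\psi(r_j)$, many old pieces could tie, and their gradients would average to a small vector. These terms give the old pieces a common descent direction. The term $p$ does the same at points with very negative coordinates.

**Proposition 3.6.** *Let $1\le J\le2^m$.*

1. *The function $H$ is semialgebraic and $3$-Lipschitz, $H(0)=-1$, and $H\ge-(J+1)$.*
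2. *The function $H$ is a $\tau$-chain.*
3. *For almost every $x$, we have $\langle\nabla H(x),x\rangle\ge-3T$.*
4. *If $|x_l|\le1/4$ for all $l\in B_J$, there is $v$ with $\|v\|\le10\sqrt m$ such that $\langle\nabla H(x'),v\rangle\le-1$ for almost every $x'$ with $\|x'-x\|\le\sqrt m/4$.*

*Proof.* (1) The functions $p$ and $r_j$ are $m^{-1/2}$-Lipschitz, $\psi$ is $\sqrt m$-Lipschitz, and $y_j$ is $1$-Lipschitz. Also $\phi(0)=0$. The claims follow.

(2) Let $\|x_{>k}\|_\infty\le\tau$ and $k+1\in B_j$. Replacing $x$ by $\pi_{k+1}x$ changes neither $p$ nor any $r_i$. It does not change $y_i$ for $i<j$. By Lemma 3.5(3), it does not change $y_j$ or $y_{j+1}$, when these are defined, because their windows contain coordinate $k+1$. So $h_i$ is unchanged for $i\le j+1$.

For $j+1\le i\le J$, both points satisfy $r_i=0$ and $|y_i|\le\tau+1/4<1/2$. Hence $h_i<h_{j+1}$ at both points for all $i\ge j+2$, and the maximum is unchanged.

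(3) Call $j$ *active* if it attains the maximum in (3.1). At almost every point, for every active $j\le J$,

$$-\nabla H=(-\nabla p)+\nabla y_j+\nabla(\psi\circ r_j),\tag{3.2}$$

and all three vectors on the right are nonnegative. If $J+1$ is active, then $\nabla H=\nabla p$.

We have $\langle\nabla p(x),x\rangle\ge0$, which settles the latter case. Suppose $j\le J$ is active. If $a:=(x_{>(j+1)m}-1)_+$ is nonzero, then

$$\langle\nabla(\psi\circ r_j)(x),x\rangle=\psi'(r_j)\Big(r_j+\frac{\|a\|_1}{\sqrt m\,\|a\|}\Big)\le\psi(r_j)+\frac m2+\sqrt T.$$

If $a=0$, this gradient vanishes. By Lemma 3.5(1) and $h_j\ge-(J+1)$,

$$\langle\nabla H(x),x\rangle\ge h_j+j-\tfrac14-\tfrac m2-\sqrt T\ge-3T.$$

(4) Between $x$ and $x'$, each block mean, each $r_j$ and $p$ change by at most $1/4$. In particular $y_J(x')\le3/4$, so $h_J(x')>h_{J+1}$ and (3.2) applies. We will choose $v\ge0$. It then suffices that *one* vector on the right of (3.2) has inner product at least $1$ with $v$.

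*Case A: $p(x)\ge1$.* Let $a:=(-1-x)_+$ and $a':=(-1-x')_+$. Then $\|a'-a\|\le\|a\|/4$. For $v:=2\sqrt m\,a/\|a\|$,

$$\langle-\nabla p(x'),v\rangle=\frac{2\langle a',a\rangle}{\|a'\|\|a\|}\ge2\cdot\frac{3/4}{5/4}>1.$$

*Case B: $p(x)<1$.* By Cauchy–Schwarz, every block mean is at least $-1-p$, and the mean of $B_{j+1}$ is at most $1+r_j$. Lemma 3.5(2) therefore gives

$$y_j(x')\ge-\tfrac52,\qquad y_{j+1}(x')\le r_j(x)+\tfrac32.\tag{3.3}$$

Let $j^*$ be the smallest index with $r_{j^*}(x)<1$. It depends on $x$ but not on $x'$. Let $j$ be active at $x'$.

*Active indices $j\ge j^*$.* If $j^*<J$, then (3.3) and $\psi(5/4)<1$ give

$$h_{j^*+1}(x')>-j^*-\tfrac92,\qquad h_j(x')\le-j+\tfrac52.$$

Thus $j\le j^*+6$, which also holds if $j^*=J$. Let $w_*$ be the indicator vector of those blocks among $B_{j^*-1},\dots,B_{j^*+6}$ that exist. Then $\|w_*\|^2\le8m$, and $\langle\nabla y_j(x'),w_*\rangle=1$ by Lemma 3.5(1).

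*Active indices $j<j^*$.* Activity and (3.3) give $\psi(r_j(x'))\le J+5/2$. Since $\psi(t)\ge t-1/2$, we obtain $1\le r_j(x)\le J+4$.

For each integer $s\ge0$ with $2^s\le\min\{r_1(x),J+4\}$, let $j_s$ be the largest index with $r_{j_s}(x)\ge2^s$, and set

$$a_s:=(x_{>(j_s+1)m}-1)_+,\qquad w_s:=\frac{4\sqrt m}{\min\{2^s,\sqrt m\}}\cdot\frac{a_s}{\|a_s\|}.$$

Choose $s$ with $2^s\le r_j(x)<2^{s+1}$, so that $j\le j_s$. The vector $a':=(x'_{>(j+1)m}-1)_+$ satisfies

$$\frac{\langle a',a_s\rangle}{\|a_s\|}\ge\|a_s\|-\frac{\sqrt m}4\ge\sqrt m\,\big(2^s-\tfrac14\big),\qquad\|a'\|\le\sqrt m\,\big(2^{s+1}+\tfrac14\big).$$

So the cosine of the angle between $a'$ and $a_s$ is at least $1/3$. Moreover,

$$\nabla r_j(x')=\frac{a'}{\sqrt m\,\|a'\|},\qquad\psi'(r_j(x'))\ge\tfrac34\min\{2^s,\sqrt m\}.$$

Hence $\langle\nabla(\psi\circ r_j)(x'),w_s\rangle\ge4\cdot\frac13\cdot\frac34=1$.

Let $v$ be the coordinatewise maximum of $w_*$ and all the $w_s$. It depends only on $x$ and works for every active index. There are at most $1+\log_2(J+4)\le4m$ values of $s$, so

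$$\|v\|^2\le8m+\sum_s(16m\,4^{-s}+16)\le8m+\tfrac{64}3m+64m\le100m.\qquad∎$$

### 3.3 Splitting a chain between two parties

The next lemma applies to any chain. Party $s$ cannot move past an index of parity $s$ on its own.

**Lemma 3.7.** *Let $H:\mathbb R^T\to\mathbb R$ be a $\Lambda$-Lipschitz $\tau$-chain, and put $\tau':=\tau/(2\sqrt T)$. Then $H=H_0+H_1$, where $H_0$ is $3\Lambda$-Lipschitz, $H_1$ is $4\Lambda$-Lipschitz, and for $s\in\{0,1\}$ and $0\le k<T$,*

$$k\equiv s\ (\mathrm{mod}\ 2),\quad\|x_{>k}\|_\infty\le\tau'\qquad\Longrightarrow\qquad H_s(x)=H_s(\pi_kx).\tag{3.4}$$

*If $H$ is semialgebraic, so are $H_0$ and $H_1$.*

*Proof.* For even $e\ge0$, define

$$\chi_e(x):=\min\Big\{1,\ \frac2\tau\Big(\sum_{l>e}(|x_l|-\tau')_+^2\Big)^{1/2}\Big\}.$$

These cutoffs are $(2/\tau)$-Lipschitz and nonincreasing in $e$. Also,

$$\chi_e(x)<1\quad\Longrightarrow\quad\|x_{>e}\|\le\tau/2+\tau'\sqrt T=\tau.\tag{3.5}$$

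Let $e(l)$ be the largest even integer smaller than $l$, and set

$$(\Pi x)_l:=\chi_{e(l)}(x)\,x_l,\qquad H_0:=H\circ\Pi,\qquad H_1:=H-H\circ\Pi.$$

*Lipschitz constants.* The map $\Pi$ is locally Lipschitz. At almost every $x$, its derivative in a direction $w$ has coordinates

$$\chi_{e(l)}(x)\,w_l+x_l\langle\nabla\chi_{e(l)}(x),w\rangle.$$

The second term vanishes when $\chi_{e(l)}(x)=1$. By (3.5), the remaining coordinates of $x$ have total norm at most $\tau$. So the derivative has norm at most $3\|w\|$, and $\Pi$ is $3$-Lipschitz.

Now suppose $\|x_{>k}\|_\infty\le\tau'$. Then $\chi_e(x)=\chi_e(\pi_kx)$ for every $e$, and $\chi_e(x)=0$ for $e\ge k$. In particular, $\pi_k\Pi x=\Pi\pi_kx$.

*Even $k$.* Every $l>k$ has $e(l)\ge k$. Thus $\Pi x=\Pi\pi_kx$, which gives (3.4).

*Odd $k$ with $\chi_{k-1}(x)=1$.* Here $\Pi x=\pi_{k+1}x$, so $H_1(x)=0$ by the chain property. The same argument gives $H_1(\pi_kx)=0$.

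*Odd $k$ with $\chi_{k-1}(x)<1$.* By (3.5), all coordinates of $x$ and of $\Pi x$ after $k-1$ are at most $\tau$ in absolute value. The chain property gives

$$H(x)=H(\pi_kx),\qquad H(\Pi x)=H(\pi_k\Pi x)=H(\Pi\pi_kx).$$

Subtracting proves (3.4). ∎

### 3.4 Embedding in high dimension

A query of very large norm could detect hidden directions, so we cut the function off far from the origin. Let $R:=10^3\sqrt m\,T$, and let $\mathcal P$ be the projection of $\mathbb R^n$ onto the centered ball of radius $R$. For a matrix $U=[u_1,\dots,u_T]$ with orthonormal columns, define

$$\Phi_U(x):=H(U^\top\mathcal Px)+(\|x\|-R)_+,$$

where $H$ is given by (3.1). The cutoff creates no new stationary points before the last block.

**Lemma 3.8.** *If $|\langle u_l,\mathcal Px\rangle|\le1/8$ for all $l\in B_J$, then $\|\partial_{\sqrt m/5}\Phi_U(x)\|\ge1/(100\sqrt m)$.*

*Proof.* Write $g:=\nabla\Phi_U(x')$, where $\|x'-x\|\le\sqrt m/4$. All statements are for almost every such $x'$.

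If $\|x'\|>R$, the first term of $\Phi_U$ is locally constant along rays. So $\langle g,x'\rangle=\|x'\|$ and $\|g\|\le4$, which give

$$\langle g,x\rangle\ge\|x\|-\tfrac54\sqrt m\ge0.98\,\|x\|.\tag{3.6}$$

When $\|x\|>2R$, this holds throughout the ball, and Lemma 2.1 applies with direction $-x$.

When $\|x\|\le2R$, Proposition 3.6(4) applies at $U^\top x$ and provides a vector $v$. For $\|x'\|<R$, items (3) and (4) of that proposition give

$$\langle g,Uv\rangle\le-1,\qquad\langle g,x\rangle\ge-3T-\tfrac34\sqrt m\ge-4T.\tag{3.7}$$

If $\|x\|<R/2$, every $x'$ is of this kind, and we use the direction $Uv$.

Otherwise, take $\tilde v:=Uv-50\sqrt m\,x/\|x\|$, whose norm is at most $60\sqrt m$. Under (3.7), $\langle g,\tilde v\rangle\le-1+0.4$. Under (3.6), $\langle g,\tilde v\rangle\le40\sqrt m-49\sqrt m<-0.6$. Lemma 2.1 gives the claim. ∎

### 3.5 Proof of Theorem 3.2

**The instance.** Draw $U$ uniformly among the $n\times T$ matrices with orthonormal columns. Split $H$ by Lemma 3.7, and put

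$$\Phi^0(x):=H_0(U^\top\mathcal Px)+(\|x\|-R)_+,\qquad\Phi^1(x):=H_1(U^\top\mathcal Px).$$

Both functions are $12$-Lipschitz. With $\sigma:=5\delta/\sqrt m$ and $\alpha:=10^3\delta\epsilon$, let

$$f_i(x):=\frac d{|\mathtt A_s|}\,\alpha\,\Phi^s(x/\sigma)\quad\text{for } i\in\mathtt A_s,$$

and let all other $f_i$ be zero. Then $f(x)=\alpha\Phi_U(x/\sigma)$ is coercive, and its initial gap is at most $\alpha J\le\Delta$. Also $12\alpha/\sigma=2400\epsilon\sqrt m\le L/4$. This proves items (1) and (2).

For item (3), note that $Jm\ge N/(4\cdot10^{11})$, so $K<\ell Jm$.

**Progress indices.** Set $k_i(-1):=0$. Let $k_i(t)$ be $\max_{j\in\mathcal N_i}k_j(t-1)$, rounded up to an integer of parity $s$ if $i\in\mathtt A_s$. These numbers are deterministic.

Let $t_k$ be the first phase in which some index is at least $k$, so that $t_1=0$. For $k\ge1$, an agent that reaches $k+1$ in phase $t_{k+1}$ does so by rounding up the value $k$. Trace this value backwards through neighbors, one phase at a time, until it was itself created by rounding up. That happened in the other set $\mathtt A_s$, in a phase no earlier than $t_k$. Hence $t_{k+1}\ge t_k+\ell$, and

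$$k_i(t)\le1+\lfloor K/\ell\rfloor\le Jm\qquad\text{for all } i\text{ and } t\le K.$$

**An idealized run.** Fix the seed of the method. Answer the queries of agent $i$ in phase $t$ using $f_i$ with $U^\top$ replaced by $\pi_{k_i(t)}U^\top$. By induction over phases and queries, the memory and queries of agent $i$ in phase $t$ depend only on $u_1,\dots,u_{k_i(t)}$. The output depends only on $u_1,\dots,u_{Jm}$.

Suppose a point $x$ depends only on $u_1,\dots,u_k$, and let $l>k$. Given these columns, $u_l$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. The spherical cap bound gives

$$\mathbb P\big(|\langle u_l,\mathcal P(x/\sigma)\rangle|\ge\tau'\big)\le2\exp\Big(-\frac{(n-T)\tau'^2}{2R^2}\Big).\tag{3.8}$$

Apply this to every query, with $k=k_i(t)$, and to the output, with $k=Jm$. There are at most $(d(K+1)Q+1)T\le2d^2QT^2$ pairs $(x,l)$. Moreover, $R/\tau'=32000\,(mT)^{3/2}$ and $m\le T\le N$. For a large enough universal $C$, none of the events in (3.8) occurs, with probability at least $9/10$.

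**The actual run.** Suppose none of these events occurs. The resulting inequalities are strict, so (3.4) shows that the truncated and true local functions agree on a neighborhood of each query. The oracle is local. By induction over queries, the actual run therefore coincides with the idealized one.

Its output $x$ satisfies $|\langle u_l,\mathcal P(x/\sigma)\rangle|<\tau'\le1/8$ for all $l\in B_J$. Since $\sigma\sqrt m/5=\delta$, Lemma 3.8 gives

$$\|\partial_\delta f(x)\|\ge\frac\alpha\sigma\cdot\frac1{100\sqrt m}=2\epsilon.$$

Averaging over the seed completes the proof. ∎

**Remark 3.9.** The same argument applies to one machine that submits $Q$ simultaneous queries to $f$ per batch. Answer batch $t=1,2,\dots$ using $\pi_tU^\top$, and use Definition 3.4 in place of (3.4). This shows that $\Omega(N)$ batches are necessary, even with a noiseless oracle.

## 4 Communication Complexity of Decentralized Subgradient-based Methods

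Let $G_k$ be the matrix of local stochastic subgradients at $X_k$. With $X_0=0$ and a constant step-size $\eta$, two of the methods in [1] are

$$X_{k+1}=X_kW-\eta G_k,\tag{DSGD}$$

$$X_{k+1}=X_kW-\eta V_k,\qquad V_{k+1}=(V_k+G_{k+1}-G_k)W,\qquad V_0=G_0W.\tag{DSGD-T}$$

Both satisfy $\bar x_{k+1}=\bar x_k-\eta\bar g_k$. DSGD is analyzed for weakly convex problems in [18], and its dependence on the network for convex problems is studied in [19].

### 4.1 Decentralized subgradient descent with gradient tracking

We follow the Moreau envelope approach of [17]. Bounding the first-order effect of the consensus error by its norm would put $\gamma$ in the leading term. We keep its sign and sum it over time instead.

**Theorem 4.1.** *Let every $f_i$ be $L$-Lipschitz and $\rho$-weakly convex, and let $f(0)-\inf f\le\Delta$. Suppose that $\|g_{i,k}\|\le L$, and that the conditional mean of $g_{i,k}$ given the past lies in $\partial f_i(x_{i,k})$. Let $K$ be a multiple of $M:=\lceil\gamma^{-2}\rceil$, and draw $s$ uniformly from $\{0,M,\dots,K-M\}$. Then DSGD-T satisfies*

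$$\mathbb E\|\nabla f_\rho(\bar x_s)\|^2\le\frac{2\Delta}{\eta K}+12\rho\eta L^2+\frac{80\rho^2\eta^2L^2}{\gamma^4}.\tag{4.1}$$

*In particular, if $\rho\le\epsilon/(2\delta)$ and Assumption 3.1 holds, then for a suitable $\eta$ the point $\bar x_s$ is $(\delta,\epsilon)$-stationary with probability at least $2/3$ after*

$$K=O\Big(N\Big(1+\frac\epsilon{\gamma^2L}\Big)\Big)\quad\text{iterations.}$$

*Proof.* **The consensus error telescopes.** With $G_{-1}:=0$, unrolling the recursion gives

$$X_k=-\eta\sum_{j<k}(k-j)(G_j-G_{j-1})W^{k-j}.$$

Hence $X_k-\bar x_k\mathbf 1^\top=-\eta E_k$, where

$$E_k=Z_k-Z_{k-1},\qquad Z_k:=\sum_{0\le j<k}(k-j)G_jW_\perp^{k-j},\qquad\|Z_k\|\le L\gamma^{-2}\le LM.\tag{4.2}$$

**Its correlation with the subgradients is bounded below.** On an eigenvector of $W_\perp$ with eigenvalue $\nu\in(0,1)$, the causal filter $G\mapsto E$ has transfer function $\mathsf T(z)=\nu(z-1)/(z-\nu)^2$. For $\nu=0$ it vanishes. If $|z|=1$ and $z\ne1$, then

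$$\operatorname{Re}\frac\nu{\mathsf T(z)}=-\frac{|z-1|^2}2+2(1-\nu)-\frac{(1-\nu)^2}2\ge-\frac{|z-1|^2}2.$$

Since $|z-1|/|z-\nu|\le2/(1+\nu)$,

$$\operatorname{Re}\mathsf T=|\mathsf T|^2\operatorname{Re}\frac1{\mathsf T}\ge-\frac\nu2\Big|\frac{z-1}{z-\nu}\Big|^4\ge-\frac{8\nu}{(1+\nu)^4}\ge-1.$$

Apply Parseval's identity to the input $G_0,\dots,G_{K-1}$ extended by zeros. It gives $\sum_{k<K}\langle G_k,E_k\rangle\ge-\sum_{k<K}\|G_k-\bar g_k\mathbf 1^\top\|^2$ on every sample path. Therefore

$$\sum_{k<K}\big(\|\bar g_k\|^2-2\langle G_k,E_k\rangle\big)\le2KL^2.\tag{4.3}$$

**One window.** Fix a multiple $s$ of $M$. Let $\hat x$ be the proximal point of $\bar x_s$, and let $q:=\nabla f_\rho(\bar x_s)\in\partial f(\hat x)$. Choose, measurably, a matrix $\hat G$ with columns $\hat g_i\in\partial f_i(\hat x)$ whose mean is $q$.

For $s\le k<s+M$, write $\bar x_k-\hat x=q/(2\rho)+e_k$, where $\|e_k\|\le M\eta L$. Then

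$$\langle q,\bar x_k-\hat x\rangle-\rho\|\bar x_k-\hat x\|^2=\frac{\|q\|^2}{4\rho}-\rho\|e_k\|^2.$$

Apply (2.1) to $x_{i,k}$ and $\hat x$, average over $i$, and take expectations. Using $\|E_k\|\le2LM$, we get

$$\mathbb E\langle\bar g_k,\bar x_k-\hat x\rangle\ge\frac{\mathbb E\|q\|^2}{4\rho}-5\rho M^2\eta^2L^2+\eta\,\mathbb E\langle G_k-\hat G,E_k\rangle.$$

By the definition of the envelope,

$$\begin{aligned}f_\rho(\bar x_{s+M})-f_\rho(\bar x_s)&\le\rho\big(\|\bar x_{s+M}-\hat x\|^2-\|\bar x_s-\hat x\|^2\big)\\&=\rho\sum_{k=s}^{s+M-1}\big(\eta^2\|\bar g_k\|^2-2\eta\langle\bar g_k,\bar x_k-\hat x\rangle\big).\end{aligned}$$

By (4.2), the sum of $\langle\hat G,E_k\rangle$ over the window is at most $2L^2M$.

**Summation.** Add these inequalities over all windows and use (4.3). With $s$ now random, this gives

$$\frac{\eta K}2\,\mathbb E\|\nabla f_\rho(\bar x_s)\|^2\le\Delta+6\rho\eta^2L^2K+10\rho^2\eta^3M^2L^2K.$$

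Since $M\le2\gamma^{-2}$, inequality (4.1) follows.

For the last claim, take $\rho=\epsilon/(2\delta)$. Then $\|\nabla f_\rho(x)\|\le\epsilon$ implies that $x$ is $(\delta,\epsilon)$-stationary. Choose $\eta$ to be a small constant times $\min\{\epsilon^2/(\rho L^2),\ \epsilon\gamma^2/(\rho L)\}$. Choose $K$ to be a large constant times $\Delta/(\eta\epsilon^2)$, rounded up to a multiple of $M$. Markov's inequality completes the proof. ∎

### 4.2 Decentralized subgradient descent

**Theorem 4.2.** *Suppose Assumption 3.1 holds. Let $\gamma\in(0,1]$, and consider two agents with off-diagonal mixing weight $\gamma/2$. For every $\eta>0$, there are convex $L$-Lipschitz local functions on $\mathbb R^2$, with $f(0)-\inf f\le\Delta$, on which noiseless DSGD has no $(\delta,\epsilon)$-stationary iterate $\bar x_k$ with $k<2^{-18}N/\gamma$.*

*Proof.* Write points as $(a,b)$. Set $\eta_1:=512\gamma\delta\epsilon/L^2$ and $\eta_2:=\Delta/(64\epsilon^2)$.

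*Very small or very large steps.* Give both agents the function $16\epsilon|b-b^*|$, where $b^*:=\Delta/(16\epsilon)\ge2\delta$. A point is stationary only if $|b-b^*|\le\delta$. If $\eta\le\eta_1$, reaching such a point takes at least $b^*/(32\epsilon\eta)\ge2^{-18}N/\gamma$ steps. If $\eta\ge\eta_2$, the coordinate $b$ alternates between $0$ and $16\epsilon\eta\ge4b^*$, so no iterate is stationary.

*Intermediate steps.* Let $\eta_1<\eta<\eta_2$, and put $h:=\min\{\Delta,\eta L^2/(32\gamma)\}>16\delta\epsilon$. Give the agents the functions

$$f_\pm(a,b):=\mp\frac L2a+\max\Big\{\pm\frac L4a,\ h-4\epsilon b\Big\},$$

with ties broken in favor of the first term. Then $f\ge0$ and $f(0)=h\le\Delta$. Wherever $h-4\epsilon b>0$, at least one maximum is attained only by its second term. So $\partial f/\partial b\le-2\epsilon$ almost everywhere in that region.

By symmetry, the local iterates are $(\pm a_k,b_k)$, with $a_{k+1}\ge(1-\gamma)a_k+\eta L/4$. For $k\ge1$ this gives

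$$\frac L4a_k>\frac{\eta L^2}{32}\min\{k,1/\gamma\}.$$

The coordinate $b_k$ either stays fixed or increases by $4\epsilon\eta$. It stays fixed once $La_k/4>h$, and hence for all $k\ge32h/(\eta L^2)$. Consequently, for every $k$,

$$4\epsilon b_k\le\frac{512\epsilon^2h}{L^2}+16\epsilon^2\eta\le\frac h8+\frac h4.$$

Thus $h-4\epsilon b_k>4\epsilon\delta$, and Lemma 2.1 gives $\|\partial_\delta f(\bar x_k)\|\ge2\epsilon$ for all $k$. ∎

**Remark 4.3.** Suppose $\epsilon\le\gamma^2L$. On $\frac\epsilon{2\delta}$-weakly convex problems, DSGD-T needs $O(N)$ rounds on every network, while constant-step DSGD can need $\Omega(N/\gamma)$. On general Lipschitz problems over a ring, every method needs $\Omega(N/\sqrt\gamma)$. So no algorithm extends the network independence of Theorem 4.1 to the function class of [1].

### 4.3 The role of cancellation between agents

Regularity of the *average* does not reduce communication. For convex local functions on the unit ball, $O(\gamma^{-1/2}L/\epsilon)$ rounds give an $\epsilon$-minimizer [9]. If only $f$ is convex, the exponent doubles.

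**Theorem 4.4.** *Consider the ring of Corollary 3.3, with queries and output restricted to the unit ball. Let $T:=\lfloor(L/(64\epsilon))^2\rfloor\ge2$ and $n\ge CT^4\log(dQT)$. There is a distribution on $L$-Lipschitz semialgebraic local functions with convex average on which every $(K,Q)$-method with $K<d(T-1)/4$ has optimality gap at least $2\epsilon$ over the ball, with probability at least $9/10$.*

*Proof.* Take Nemirovski's function $H(x):=\max_{l\le T}(x_l-2\tau l)$ with $\tau:=1/(6T^{3/2})$; see [12]. It is a convex $1$-Lipschitz $\tau$-chain. Split it by Lemma 3.7. Give $\frac L4H_0(U^\top x)$ and $\frac L4H_1(U^\top x)$ to two opposite arcs of $d/4$ agents, and zero to the other agents. Then $f(x)=\frac L{16}H(U^\top x)$.

The argument of Section 3.5 applies with $R=\sigma=1$, and all progress indices are at most $T-1$. With probability at least $9/10$, the output therefore satisfies $|\langle u_T,x\rangle|\le\tau$. In that case $H(U^\top x)\ge-3\tau T=-1/(2\sqrt T)$. On the other hand, $H(-\mathbf 1/\sqrt T)\le-1/\sqrt T$. The gap is at least $L/(32\sqrt T)\ge2\epsilon$. ∎

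The basic convergence theorems of [1] concern zeros of the average of the local generalized gradients, which can be spurious for $f$. The finite-time analogue is

$$\operatorname{dist}\Big(0,\ \frac1d\sum_i\partial_\delta f_i(x)\Big)\le\epsilon.\tag{4.4}$$

This is weaker than $(\delta,\epsilon)$-stationarity, and a standard penalty scheme shows that it is strictly cheaper.

**Proposition 4.5.** *Let every $f_i$ be $L$-Lipschitz, let $f(0)-\inf f\le\Delta$, and suppose $\epsilon\le L$ and $L\delta\le\Delta$. With probability at least $2/3$, a point satisfying (4.4) can be found in $O(DN\epsilon/L)$ rounds, with $Q$ polynomial in $N$ and $\log d$.*

*Proof.* Let $\beta:=4L/\delta$. Let $\omega(u)$ be the Huber function that equals $\frac\beta2\|u\|^2$ for $\|u\|\le\delta/2$ and continues radially with slope $2L$. Define

$$\Psi(z,X):=\frac1d\sum_i\big(f_i(x_i)+\omega(x_i-z)\big)\ \ge\ \inf f-\frac{L^2}{2\beta}.$$

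Start from $z=0$ and $X=0$, and alternate two steps.

First, agent $i$ applies Lemma 2.3 to the $3L$-Lipschitz function $f_i+\omega(\cdot-z)$, starting from $x_i$, with radius $\delta':=\epsilon/(4\beta)$ and accuracy $\epsilon/4$. This does not increase $\Psi$. At the new $x_i$, the vector $-\nabla\omega(x_i-z)$ lies within $\epsilon/2$ of $\partial_{\delta'}f_i(x_i)$. Its norm is therefore below $2L$, so $\|x_i-z\|<\delta/2$. It follows that $\beta(z-x_i)$ lies within $\epsilon/2$ of $\partial_\delta f_i(z)$.

Second, the agents compute $\bar x$ in $D$ rounds. If $\beta\|z-\bar x\|\le\epsilon/2$, then $z$ satisfies (4.4). Otherwise they set $z:=\bar x$. This is a gradient step of size $1/\beta$ on the $\beta$-smooth function $\Psi(\cdot,X)$, and it decreases $\Psi$ by at least $\epsilon^2/(8\beta)$.

The number of repetitions is thus at most

$$1+\frac{32L\Delta}{\delta\epsilon^2}+\frac{4L^2}{\epsilon^2}=O(N\epsilon/L).$$

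Every local solve starts within distance $\delta$ of $z$, so its initial gap is at most $4L\delta$. A union bound over the local solves gives the stated budget $Q$. ∎

## 5 Conclusion

In high dimension, finding a Goldstein stationary point over a network costs the single-machine iteration count multiplied by the diameter. This is true even for semialgebraic coercive problems with noiseless oracles, so local steps, large batches, momentum and tracking cannot improve the worst case. Weak convexity of the local functions changes the picture: tracking then removes the network from the leading term, and constant-step DSGD does not.

Three questions remain open. First, the lower bound requires polynomially large dimension and excludes exponentially small $\delta$, and the complexity outside this range is not determined here. Second, when every agent has the same Lipschitz bound, our upper and lower bounds match on graphs that have two sets of $\Omega(d)$ agents at distance $\Omega(D)$, such as paths, rings and square grids; other graphs may allow faster methods. Third, we do not give finite-time upper bounds for unmodified DSGD or DSGD-T without weak convexity.
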